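\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\title[Equivalence of experiments in the moderate deviation zone]{Equivalence of Statistical Experiments in the Zone of Moderate Deviation Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare parametric experiments in Le Cam's sense with errors smaller than moderate deviation probabilities. Consider two families whose log-likelihood ratios are analytic and have an envelope with an exponential moment. Suppose that on a compact set they are identifiable and have the same nondegenerate Fisher information. We prove that, for $Cn^{2/3}\le m\le cn$, a sample of size $n+m$ from one family can be transformed into a sample of size $n$ from the other with total variation error at most $\exp\{-cm^3n^{-2}\log(n/m)\}$. If the third moments of the scores differ at an interior point, the order of this exponent is exact. We also find a necessary and sufficient condition for a family of equivalent measures with finite nondegenerate Fisher information to be locally Gaussian in the whole moderate deviation zone, at the cost of $o(n)$ observations. The family must be locally a randomization of an analytic family of the above kind.
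\end{abstract}

\subjclass[2020]{62B15, 60F10, 62F12}
\keywords{moderate deviation probabilities, Le Cam deficiency, local asymptotic normality, Fisher information, additional observations, moment problem}

\maketitle
\tableofcontents

\section{Introduction}

The most general justification of normal approximation in statistics is Le Cam's theory \cite{lecam86}. A large sample and a Gaussian observation can be transformed into each other by randomization, so a decision problem solved for one is solved for both. The error of this transformation is usually a power of the sample size $n$. Moderate deviation probabilities have the form $\exp\{-cnu_n^2\}$ with $u_n\to0$ and $nu_n^2\to\infty$, and in most of the zone they are far smaller than this error.

Ermakov \cite{erm26} asks under which conditions normal approximation remains valid in this zone. Under finite Fisher information and moment conditions on the likelihood ratio, he obtains logarithmic asymptotics for the likelihood ratio, maximum likelihood and Bayes estimators, and the posterior measure; see \cite{arcones} for earlier results. Lower bounds for estimators are given in \cite{erm12,erm25}, and a decision theory for logarithmic asymptotics is developed in \cite{ps}. We put the question for the experiment itself. When can a sample and a Gaussian observation be transformed into each other with an error negligible in comparison with moderate deviation probabilities? Such a transformation carries over all procedures and all lower bounds at once, with their exact asymptotics.

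With equal sample sizes this is in general impossible. It becomes possible if a vanishing fraction of the observations may be spent. We prove the following results.

\begin{itemize}
\item For identifiable analytic families with an exponential moment and the same nondegenerate Fisher information, $m$ additional observations reduce the deficiency on a compact set to $\exp\{-cm^3n^{-2}\log(n/m)\}$, for $Cn^{2/3}\le m\le cn$.
\item If the third moments of the scores differ at an interior point, there is a lower bound of the same form. In that case the error can decrease faster than every power of $n$ if and only if $m/n^{2/3}\to\infty$.
\item A family of equivalent measures with finite nondegenerate Fisher information is locally Gaussian in the whole zone, with a loss of $o(n)$ observations, if and only if it is locally a randomization of an analytic family with an exponential moment.
\item The passage from the sample to the Gaussian observation needs no exponential moment. It suffices that the probabilities of events be analytic in the parameter.
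\end{itemize}

Our smoothness assumptions are much stronger than those of \cite{erm26}. The third result shows that this is unavoidable for a conclusion of the present kind. The procedures obtained are randomized, and we make no assertion about the maximum likelihood estimator itself.

The value of additional observations was studied by Le Cam \cite{lecam74} and Mammen \cite{mammen86}. Rates of Gaussian approximation of experiments, which are powers of $n$, are found in \cite{mammen87,rsh}. The closest results with exponentially small errors known to us concern the simulation of one observation. Nacu and Peres \cite{np} proved that an $f(p)$-coin can be simulated from an exponentially tailed number of $p$-coins precisely when $f$ is analytic. Lou, Bresler and Pananjady \cite{lbp} transform a Gaussian observation into one from various other families, losing a factor polylogarithmic in the inverse error in the signal-to-noise ratio. Here a whole sample is produced, and asymptotically no information is lost.

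The exponent $m^3/n^2$ arises as follows. The randomization must imitate a distribution with variance of order $m$ and third cumulant of order $n$. About $m^3/n^2$ of its moments can be matched by a probability measure, and each matched moment reduces the error by a power of $m/n$. Several of our tools are borrowed. Poissonization and localization by a preliminary estimator are standard \cite{lecam86,lz,nussbaum}. Lemma \ref{lem:rev} inverts Gaussian smoothing, as is done in \cite{lbp}. Lemma \ref{lem:mom} uses the saddle point method under a cumulant condition \cite{ss}. The lower bound is a quantitative form of the obstruction in Marcinkiewicz's theorem \cite{marc}. Analyticity is deduced from an exponential rate of approximation by Bernstein's classical argument; compare \cite{np}.

Section 2 contains the definitions and assumptions, Section 3 the results, and Sections 4--6 the proofs.

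Positive constants, which may change from line to line, are written $c$ and $C$. The indicator of $G$ is $1_G$, and $\|\cdot\|$ is the total variation norm of a measure. For $z,w\in\mathbb C^d$ we put $z\cdot w=\sum z_jw_j$ and $z^2=z\cdot z$, while $|\cdot|$ is the Euclidean norm of a vector or matrix. The normal law is $\cN(b,\Sigma)$, and $\cN(b,s)$ means $\cN(b,s\Id)$ for a number $s>0$.

\section{Statement of the Problem. Assumptions}

Let $\Theta\subset\R^d$ be open. Every experiment $\cE=\{P_\theta,\ \theta\in\Theta\}$ considered below consists of mutually absolutely continuous probability measures and has finite Fisher information. This means that for each $\theta$ there is a score $\varphi_\theta\in L_2(P_\theta)$ with
\[
\int\Bigl((dP_{\theta+t}/dP_\theta)^{1/2}-1-\tfrac12\,t\cdot\varphi_\theta\Bigr)^2dP_\theta=o(|t|^2).
\]
The information matrix is $I_\cE(\theta)=\E_\theta\varphi_\theta\varphi_\theta^T$. Inequalities between matrices refer to quadratic forms. The experiment of $\lfloor n\rfloor$ independent observations is $\cE^n$.

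For $K\subset\Theta$, the deficiency of $\cE$ with respect to $\cF=\{Q_\theta\}$ is
\[
\delta_K(\cE,\cF)=\inf_M\sup_{\theta\in K}\|MP_\theta-Q_\theta\|,
\]
where $M$ runs over Markov kernels. It satisfies the triangle inequality and does not increase when the same independent experiment is adjoined to both arguments. For a loss with values in $[0,1]$, every risk function of $\cF$ is reproduced in $\cE$, uniformly on $K$, with an error not exceeding that of the kernel.

The first condition refers to a compact set $K$, and the next two to a point $\theta_0$.

\medskip
\textbf{A0.} The measures $P_\theta$, $\theta\in K$, are distinct, and $I_\cE(\theta)$ is positive definite on $K$.

\medskip
\textbf{A.} There are $r,\gamma>0$ and a function $\ell(x,z)$, measurable in $x$, holomorphic in the ball $|z|<r$ of $\mathbb C^d$, real for real $z$ and vanishing at $z=0$, such that
\[
dP_{\theta_0+t}=e^{\ell(x,t)}dP_{\theta_0}\quad(t\in\R^d,\ |t|<r),\qquad
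\E_{\theta_0}\exp\Bigl\{\gamma\sup_{|z|<r}|\ell(X,z)|\Bigr\}<\infty .
\]

\medskip
\textbf{B.} There are an experiment $\{P^*_\theta\}$ satisfying A at $\theta_0$ and a Markov kernel $M$ such that $P_\theta=MP^*_\theta$ in a neighborhood of $\theta_0$.

\medskip
\textbf{C.} For every event $V$, the function $\theta\mapsto P_\theta(V)$ is real analytic on $\Theta$.

\medskip
Condition A holds for exponential families at interior points of the natural parameter set and for their analytic curved subfamilies. It also holds for the Cauchy, Student and logistic location-scale families. Condition B covers in addition censored and grouped data from such families, and their finite mixtures with positive analytic weights. Clearly A implies B, and B implies C near $\theta_0$. On a finite sample space the three conditions are locally equivalent.

If A holds at $\theta_0$, the Schwarz lemma gives $|\ell(x,z)|\le|z|h(x)$, where $h$ has an exponential moment. Using $\ell(x,t+z)-\ell(x,t)$, we see that A holds at all nearby points with common constants.

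Let $f_\theta$ be the density of $P_\theta$. The Gaussian experiment $\cW$ accompanying $\cE$ is the observation of the signal $2f_\theta^{1/2}$ in standard Gaussian white noise, as in \cite{nussbaum}. Thus $\cW^n$ corresponds to noise of intensity $n^{-1/2}$, and $I_\cW=I_\cE$.

Throughout, $u_n$ is a positive sequence with $u_n\to0$ and $nu_n^2\to\infty$.

\section{Main Results}

\subsection{Comparison of experiments with additional observations}

\begin{theorem}\label{th:up}
Let $K\subset\Theta$ be compact. Let $\cE$ and $\cF$ satisfy A at every point of $K$, let $\cE$ satisfy A0, and let $I_\cE\ge I_\cF$ on $K$. Then there are constants $c,c_0,C_0$ such that, for all integers $n,m$ with $C_0n^{2/3}\le m\le c_0n$,
\begin{equation}\label{eq:up}
\delta_K(\cE^{n+m},\cF^n)\le\exp\Bigl\{-c\,\frac{m^3}{n^2}\log\frac nm\Bigr\}.
\end{equation}
\end{theorem}

\begin{theorem}\label{th:low}
Let $\cE$ and $\cF$ satisfy A at an interior point $\theta_0$ of $K$, and let $I_\cE=I_\cF$ near $\theta_0$. Suppose that their scores at $\theta_0$ satisfy
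\begin{equation}\label{eq:skew}
\E_{\theta_0}(e\cdot\varphi^{\cE})^3\ne\E_{\theta_0}(e\cdot\varphi^{\cF})^3\quad\text{for some }e\in\R^d.
\end{equation}
Then there are constants $C,c_0,C_0$ such that, for $C_0n^{2/3}\le m\le c_0n$,
\begin{equation}\label{eq:low}
\delta_K(\cE^{n+m},\cF^n)\ge\exp\Bigl\{-C\,\frac{m^3}{n^2}\log\frac nm\Bigr\}.
\end{equation}
\end{theorem}

The deficiency is nonincreasing in $m$. Hence, in the setting of Theorem \ref{th:low}, it is at least a power of $n$ whenever $m=O(n^{2/3})$. Some condition such as \eqref{eq:skew} is needed, as the case $\cE=\cF$ shows. We do not determine the exact order when all third moments agree.

The next statement gives the number of observations that Gaussian approximation costs in a prescribed zone. Put
\[
\delta(n,m)=\max\{\delta_K(\cE^{n+m},\cW^n),\ \delta_K(\cW^{n+m},\cE^n)\}.
\]

\begin{corollary}\label{cor}
Let $\cE$ satisfy A0 on a compact set $K$, and A at every point of $K$. Then, with $m_n=\lceil nu_n^{2/3}\rceil$,
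\begin{equation}\label{eq:cor}
\lim_{n\to\infty}(nu_n^2)^{-1}\log\delta(n,m_n)=-\infty .
\end{equation}
Suppose also that $\E_{\theta_0}(e\cdot\varphi_{\theta_0})^3\neq0$ for some $e$ and some interior point $\theta_0$ of $K$, and that $nu_n^2/\log n\to\infty$. Then the least $m$ with $\delta(n,m)\le\exp\{-nu_n^2\}$ is of exact order
\[
n\Bigl(\frac{u_n^2}{\log(1/u_n)}\Bigr)^{1/3}.
\]
\end{corollary}

By \eqref{eq:cor}, an error probability of size at least $\exp\{-Cnu_n^2\}$, of any test, estimator or confidence set in either experiment, is reproduced in the other with relative error $o(1)$ and with $(1+o(1))n$ observations.

\subsection{A criterion for local asymptotic normality in the whole zone}

Fix $\theta_0$ with $I_\cE(\theta_0)$ positive definite. Let $\cG_s$ be the Gaussian shift experiment $\{\cN(\theta,s^{-1}I_\cE^{-1}(\theta_0))\}$, and let $U(u)$ be the closed ball of radius $u$ about $\theta_0$.

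\begin{theorem}\label{th:iff}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] For every sequence $u_n\to0$ with $nu_n^2\to\infty$ there is $0\le m_n=o(n)$ such that
\[
(nu_n^2)^{-1}\log\bigl[\delta_{U(u_n)}(\cE^n,\cG_{n-m_n})+\delta_{U(u_n)}(\cG_{n+m_n},\cE^n)\bigr]\to-\infty .
\]
\item[(ii)] There are $u,c,C>0$ such that $\delta_{U(u)}(\cG_n,\cE)\le Ce^{-cn}$ for all $n$.
\item[(iii)] Condition B holds at $\theta_0$.
\end{enumerate}
\end{theorem}

Statement (ii) concerns the simulation of a single observation and imposes no efficiency requirement.

For example, the shift families with densities proportional to $\exp\{-|x-\theta|^\alpha\}$, $1/2<\alpha\le1$, illustrate the logarithmic theory in \cite{erm26}. They do not satisfy (i), because $P_\theta(X\le\theta_0)$ is not analytic at $\theta_0$. A finite normal mixture with positive weights and variances satisfies (i) wherever its information is nondegenerate.

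\subsection{Normal estimators without moment conditions}

\begin{theorem}\label{th:est}
Let $\cE$ satisfy C, and A0 on a compact set $K$.

\textup{(a)} If $\cF$ satisfies A at every point of $K$ and $I_\cF<I_\cE$ on $K$, then $\delta_K(\cE^n,\cF^n)\le Ce^{-cn}$.

\textup{(b)} If $\Sigma(\theta)$ is a real analytic covariance matrix with $\Sigma>I_\cE^{-1}$ on $K$, then there are randomized estimators $\hat\theta_n$ whose laws satisfy
\[
\sup_{\theta\in K}\bigl\|\mathcal L_\theta(\hat\theta_n)-\cN(\theta,\Sigma(\theta)/n)\bigr\|\le Ce^{-cn}.
\]
\end{theorem}

Thus all moderate deviation probabilities of $\hat\theta_n$ are asymptotically equal to the normal ones, even for lattice or skewed observations.

\section{Proof of Theorem \ref{th:up}}

In Section 4.1 we construct the probability measures used for randomization. Sections 4.2--4.4 treat a small neighborhood of one parameter value. In Section 4.5 the local transformations are combined.

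\subsection{A lemma on moments}

The Laplace transform of a measure $\nu$ on $\R^d$ is $\int e^{z\cdot w}\nu(dw)$.

\begin{lemma}\label{lem:mom}
There are constants $\eta,C>0$, depending only on $d$, with the following property. Let $v,r>0$ and $vr^2\ge C$. Let $R$ be holomorphic in $|z|<r$, real for real $z$, and let $|R(z)|\le\eta v|z|^2$. Put
\[
H(z)=\exp\{vz^2/2+R(z)\},\qquad k=\lceil3\eta vr^2\rceil .
\]
Then there is a compactly supported probability measure whose Laplace transform $\widetilde H$ has the same Taylor coefficients at zero as $H$ up to order $k$, and
\begin{equation}\label{eq:mom}
|\widetilde H(z)/H(z)-1|\le(C|z|/r)^k,\qquad|z|<r .
\end{equation}
The measure depends measurably on the Taylor coefficients of $R$.
\end{lemma}

\begin{proof}
After rescaling, $r=10$ and $v$ is replaced by $\lambda=vr^2/100$. With $\sigma=100\eta$ we have $|R|\le\sigma\lambda$ and $k=\lceil3\sigma\lambda\rceil$. We choose $\sigma$ small and then $\lambda$ large. In particular $\sigma\lambda\ge1$ and $k\le4\sigma\lambda$. Until the last paragraph, constants do not depend on $\sigma$.

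Let $p$ be the Taylor polynomial of $e^R$ of degree $k$. The homogeneous term of degree $j$ of $e^R$ is bounded by $e^{\sigma\lambda}(|z|/10)^j$. Therefore
\begin{equation}\label{eq:p}
|p(z)e^{-R(z)}-1|\le e^{-\sigma\lambda}\quad(|z|\le3),\qquad
|p(z)|\le e^{4\sigma\lambda(1+|z|)}\quad(z\in\mathbb C^d).
\end{equation}
Let $g$ be the density of $Z\sim\cN(0,1/\lambda)$, and put $\rho=p(-\nabla/\lambda)g$. This function is real, and
\[
\int e^{\lambda z\cdot x}\rho(x)\,dx=p(z)e^{\lambda z^2/2}.
\]
Fourier inversion gives, for every $a\in\R^d$,
\begin{equation}\label{eq:rho}
\rho(x)=g(x)\,e^{\lambda|a-x|^2/2}\,\E\bigl[p(a+iZ)e^{i\lambda Z\cdot(a-x)}\bigr].
\end{equation}
Taking $a=x$ and using \eqref{eq:p}, we obtain
\begin{equation}\label{eq:rhoup}
|\rho(x)|\le g(x)e^{C\sigma\lambda(1+|x|)},\qquad x\in\R^d.
\end{equation}

Now let $|x|\le1$. The first and second derivatives of $R$ are bounded by $C\sigma\lambda$ in $|z|\le3$. By the contraction principle there is a real $a$ with $|a|\le2$ and $a+\nabla R(a)/\lambda=x$. For this $a$ the expectation in \eqref{eq:rho} equals $e^{R(a)}\E V$, where
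\[
V=p(a+iZ)\exp\{-R(a)-iZ\cdot\nabla R(a)\}.
\]
We have
\[
|V-1|\le(1+e^{-\sigma\lambda})e^{C\sigma\lambda|Z|^2}-1.
\]
For $|Z|\le1$ this follows from Taylor's formula and the first bound in \eqref{eq:p}. For $|Z|>1$ it follows from the second bound. Hence
\[
\E|V-1|\le(1+e^{-1})(1-2C\sigma)^{-d/2}-1\le\tfrac12
\]
for small $\sigma$, and
\begin{equation}\label{eq:rholow}
\rho(x)\ge\tfrac12e^{-\sigma\lambda}g(x),\qquad|x|\le1 .
\end{equation}

We remove the part of $\rho$ outside the unit ball and restore its moments. Let $J$ be a cube inscribed in the ball $|x|\le1/2$. Let $q_\alpha$, $|\alpha|\le k$, be the products of Legendre polynomials that are orthonormal on $J$. There are at most $e^{dk}$ of them, and $|q_\alpha(x)|\le e^{Ck(1+|x|)}$. Put
\[
q=\sum_{|\alpha|\le k}q_\alpha\int_{|x|>1}q_\alpha(x)\rho(x)\,dx,\qquad
\nu=\rho\,1_{\{|x|\le1\}}+q\,1_J .
\]
Then $\nu$ and $\rho$ have the same moments up to order $k$. By \eqref{eq:rhoup}, for small $\sigma$,
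\[
\sup_J|q|\le\int_{|x|>1}e^{C\sigma\lambda|x|}g(x)\,dx\le Ce^{-\lambda/3},
\]
whereas $\rho\ge e^{-\lambda/4}$ on $J$ by \eqref{eq:rholow}. So $\nu$ is a probability density for large $\lambda$. Its definition is explicit in the coefficients of $p$, which gives measurability.

The function $\widetilde H(z)=\int e^{\lambda z\cdot x}\nu(x)\,dx$ has the required Taylor coefficients. Thus $\widetilde H/H-1$ has a zero of order greater than $k$ at the origin. In $|z|<10$ it is bounded by $2e^{61\lambda}\le C^k$, where $C$ now depends on $\sigma$. The Schwarz lemma on complex lines gives \eqref{eq:mom}.
\end{proof}

\subsection{Local experiments}

Let $\mathfrak A(A)$ be the class of experiments $P_t=e^{\ell(x,t)}P_0$, $|t|<1/A$, such that $\ell(x,\cdot)$ is holomorphic in $|z|<1/A$, real for real $z$, and
\[
|\ell(x,z)|\le|z|h(x),\qquad h\ge1,\qquad\E_0e^{h/A}\le A,\qquad\E_0\varphi\varphi^T=\Id,
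\]
where $\varphi=\nabla\ell(\cdot,0)$. Constants in the local statements depend only on $A$ and $d$.

For $|z|\le c$ and real $|t|\le c$, the derivatives of $\ell(x,z)$ up to order four are bounded by $Ch(x)$, and $\E_te^{ch}\le C$. If $|g|\le Ch^3$, then $\E_0\,ge^{\ell(X,z)}$ is holomorphic and bounded in $|z|\le c$. In particular $\E_0e^{\ell(X,z)}=1$, whence $\E_0\varphi=0$ and $\E_0\nabla^2\ell(X,0)=-\Id$. For $|g|\le Ch$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
P_t^n\Bigl(\Bigl|\sum_{i=1}^n(g(X_i)-\E_tg)\Bigr|>nx\Bigr)\le Ce^{-cnx^2},\qquad0\le x\le1 .
\end{equation}

In the rest of Section 4, $\eps$ is sufficiently small, $n\eps^3$ is sufficiently large, and $m=\eps n$. We write $\delta_\eps$ for the deficiency on $|t|\le\eps$. For $Cm\le s\le n/2$, the symbol $\Delta(s)$ denotes a bound of the form
\[
\Delta(s)=n^C\bigl[(Cm/s)^{cn\eps^3}+e^{-cn\eps^2}\bigr].
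\]

\begin{lemma}\label{lem:smooth}
Let $\Gamma=\cN(b,N)$ with $N\le2n$, and let $cn\eps^3\le k\le Cn\eps^3$. Let $\Pi$ be a finite positive measure on $\R^d$. Suppose that the Fourier transforms satisfy
\begin{equation}\label{eq:ft}
|\widehat\Pi(\xi)-\widehat\Gamma(\xi)|\le\beta+(C|\xi|/\eps)^k,\qquad|\xi|\le c\eps,
\end{equation}
where $\beta=Ce^{-cn\eps^2}+(C\eps)^{k/2}$. Then $\|(\Pi-\Gamma)*\cN(0,s)\|\le\Delta(s)$.
\end{lemma}

\begin{proof}
The mass of $\Pi$ is at most $1+\beta\le2$. So \eqref{eq:ft} holds for all $\xi$ after $C$ is increased. Let $p$ and $g$ be the densities of $\Pi*\cN(0,s)$ and $\Gamma*\cN(0,s)$. Then
\[
\sup|p-g|\le\int e^{-s|\xi|^2/2}\bigl[\beta+(C|\xi|/\eps)^k\bigr]d\xi
\le C\beta+\Bigl(\frac{Ck}{s\eps^2}\Bigr)^{k/2}.
\]
Here $k/\eps^2\le Cm$ and $\eps\le m/s$. Also $\int|p-g|\le2\int(g-p)_+\,+\beta$. Use the uniform bound on the ball $|x-b|\le n$. Outside this ball $g$ has mass at most $Ce^{-cn}$.
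\end{proof}

Call a map $\mu$ \emph{admissible} if it is holomorphic from $|z|<c$ to $\mathbb C^d$, real for real $z$, and $|\mu(z)-z|\le C|z|^2$. Let $\cG_s^\mu=\{\cN(s\mu(t),s)\}$. By sufficiency, $\cG_s^\mu\otimes\cG_{s'}^\mu$ is equivalent to $\cG_{s+s'}^\mu$. The experiment $\{\cN(a\mu(t),b)\}$ is equivalent to $\cG^\mu_{a^2/b}$, and $a^2/b\ge2a-b$. Finally, $\cG_1^\mu\in\mathfrak A(A')$ with $A'$ depending only on $d$ and the constants of admissibility.

\subsection{From the sample to a Gaussian observation}

\begin{lemma}\label{lem:for}
For $\cE\in\mathfrak A(A)$ there is an admissible $\mu$, depending on $\cE$ and $\eps$ only, such that for $Cm\le s\le n/2$
\[
\delta_\eps(\cE^{n+m},\cG^\mu_{n-s-Cm})\le\Delta(s),\qquad
\delta_\eps(\cE^{n+m}\otimes\cG^\mu_s,\cG^\mu_{n+s-Cm})\le\Delta(s).
\]
\end{lemma}

\begin{proof}
Put $\varphi_\eps=\varphi1_{\{|\varphi|\le1/\eps\}}$ and
\[
T=(\E_0\varphi_\eps\varphi^T)^{-1}(\varphi_\eps-\E_0\varphi_\eps),\qquad\mu(z)=\E_0Te^{\ell(X,z)}.
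\]
Since $\E_0|\varphi_\eps-\varphi|^2\le C\eps^2$, we have
\[
|T|\le C\min(h,1/\eps),\qquad\E_tTT^T=\Id+O(\eps)\quad\text{for }|t|\le\eps.
\]
The map $\mu$ is admissible, because $\mu(0)=0$ and $\mu'(0)=\Id$.

Let $X_1,X_2,\dots$ be independent with law $P_t$, let $T_i=T(X_i)$, and let $J$ be an independent Poisson variable with mean $n$. Put $N=n+C_*m$, where $C_*$ is a large constant, and
\[
H(z)=e^{Nz^2/2}\prod_{i\le J}(1+z\cdot T_i).
\]
The identity $\E\prod_{i\le J}(1+g(X_i))=\exp\{n\E_tg\}$ gives, for real $\xi$ and large $C_*$,
\begin{equation}\label{eq:unb}
\E H(i\xi)=e^{in\xi\cdot\mu(t)-N|\xi|^2/2},\qquad
\E|H(i\xi)|^2=e^{n\E_t(\xi\cdot T)^2-N|\xi|^2}\le1 .
\end{equation}
So $H(i\xi)$ is an unbiased estimator of a normal characteristic function. We shall replace it by a genuine characteristic function.

Let $G$ be the event
\[
J\le n+m,\qquad\Bigl|\sum_{i\le J}T_iT_i^T-n\Id\Bigr|\le C_1m,\qquad\sum_{i\le J}|T_i|^3\le C_1n .
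\]
For large $C_1$ we have $P(G^c)\le Ce^{-cn\eps^2}$. For the first requirement this is the Poisson tail bound. For the second, let $g$ be an entry of $\pm c\eps TT^T$ with $c$ small. Then $|g|$ is bounded by a small multiple of $h$, so $\E_t(e^g-1)\le\E_tg+C\eps^2$. Apply Markov's inequality to $\exp\{\sum_{i\le J}g(X_i)\}$, whose mean is $\exp\{n\E_t(e^g-1)\}$. For the third, argue in the same way with $g=c\eps^2|T|^3$. It is also bounded by a small multiple of $h$, and $\E_t(e^g-1)\le C\eps^2$.

For $|z|<c\eps$ we have $|z\cdot T_i|\le1/2$. Expanding the logarithms, we obtain on $G$
\[
H(z)=\exp\Bigl\{z\cdot\sum_{i\le J}T_i+C_*mz^2/2+R(z)\Bigr\},
\]
\[
|R(z)|\le C(m|z|^2+n|z|^3)\le C_2m|z|^2,
\]
where $C_2$ does not depend on $C_*$. Take $C_*\ge C_2/\eta$. Apply Lemma \ref{lem:mom} with $v=C_*m$ and $r=c\eps$, and shift the resulting measure by $\sum_{i\le J}T_i$. Its Laplace transform satisfies $|\widetilde H/H-1|\le(C|z|/\eps)^k$, with $k$ of order $n\eps^3$.

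Draw $W$ from this measure on $G$, and put $W=0$ otherwise. This uses at most $n+m$ observations and no knowledge of $t$. By \eqref{eq:unb} and the Cauchy--Schwarz inequality,
\[
|\E e^{i\xi\cdot W}-\E H(i\xi)|\le2P(G^c)^{1/2}+(C|\xi|/\eps)^k,\qquad|\xi|<c\eps .
\]
By Lemma \ref{lem:smooth}, $\mathcal L(W)*\cN(0,s)$ is within $\Delta(s)$ of $\cN(n\mu(t),N+s)$. Adding independent noise $\cN(0,s)$ to $W$ proves the first assertion. Adding instead the observation of $\cG_s^\mu$ gives $\cN((n+s)\mu(t),N+s)$ with the same error, which proves the second.
\end{proof}

\subsection{From a Gaussian observation to the sample}

\begin{lemma}\label{lem:rev}
For $\cF=\{Q_t\}\in\mathfrak A(A)$, admissible $\mu$ and $Cm\le s\le n/2$,
\[
\delta_\eps(\cG^\mu_{n+s+Cm},\cF^n\otimes\cG^\mu_s)\le\Delta(s).
\]
\end{lemma}

\begin{proof}
Take $\mu(t)$ as the parameter. By the inverse function theorem this only changes $A$ and requires replacing $\eps$ by $2\eps$. So we may assume $\mu(t)=t$. For a sample $y=(y_1,\dots,y_n)$ put
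\[
L_y(z)=\sum_{i=1}^n\ell(y_i,z),\qquad a=\nabla L_y(0)/n,\qquad H_y(z)=e^{L_y(z)+Nz^2/2},
\]
where again $N=n+C_*m$. Let $G$ be the set on which
\[
|a|\le2\eps,\qquad|\nabla^2L_y(0)+n\Id|\le C_1m,\qquad\sum_ih(y_i)\le C_1n .
\]
Let $|t|\le\eps$. Since $\E_ta=t+O(\eps^2)$ and $\E_t\nabla^2\ell(Y,0)=-\Id+O(\eps)$, inequality \eqref{eq:bern} gives $Q_t^n(G^c)\le Ce^{-cn\eps^2}$ for large $C_1$. For $k$ of order $n\eps^3$ it also gives
\begin{equation}\label{eq:a}
\bigl(\E_t1_G|a-t|^{2k}\bigr)^{1/(2k)}\le C\eps^2+C(k/n)^{1/2}\le C\eps^{3/2}.
\end{equation}

On $G$ we have $|\nabla^2L_y(z)+n\Id|\le C_2m$ for $|z|\le7\eps$. Hence, for $|z|<5\eps$,
\[
H_y(a+z)=H_y(a)\exp\{z\cdot b_y+C_*mz^2/2+R_y(z)\},\qquad|R_y(z)|\le C_2m|z|^2,
\]
with real $b_y$. Take $C_*\ge C_2/\eta$ and apply Lemma \ref{lem:mom} with $v=C_*m$ and $r=5\eps$. Shift the resulting measure by $b_y$ and then multiply it by $H_y(a)e^{-a\cdot w}$. We get a finite positive measure $\kappa_y(dw)$ whose Laplace transform satisfies
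\[
|\widetilde H_y(z)/H_y(z)-1|\le(C|z-a|/\eps)^k,\qquad|z-a|<5\eps,
\]
with $k$ of order $n\eps^3$. By \eqref{eq:a}, for real $|\xi|\le\eps$,
\begin{equation}\label{eq:l2}
\Bigl(\E_t\Bigl|1_G\frac{\widetilde H_Y(t+i\xi)}{H_Y(t+i\xi)}-1\Bigr|^2\Bigr)^{1/2}\le\beta+(C|\xi|/\eps)^k,
\end{equation}
where $\beta$ is as in Lemma \ref{lem:smooth}.

Consider the finite positive measures
\[
\Lambda_t(dy,dw,dv)=e^{t\cdot(w+v)-(N+s)|t|^2/2}\,1_G(y)\,Q_0^n(dy)\,\kappa_y(dw)\,\cN(0,s)(dv).
\]
Given $w+v=u$, the conditional law of $(y,w)$ is proportional to
\[
1_G(y)\,e^{-|u-w|^2/(2s)}\,Q_0^n(dy)\,\kappa_y(dw),
\]
and does not depend on $t$. So one Markov kernel maps the $\Lambda_t$-distribution of $w+v$ to that of $(y,v)$ for all $t$. By \eqref{eq:l2} with $\xi=0$, the latter is within $\beta$ of $Q_t^n\otimes\cN(st,s)$.

It remains to show that the former is within $\Delta(s)$ of $\cN((N+s)t,N+s)$. It equals $\Pi_t*\cN(st,s)$, where
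\[
\widehat\Pi_t(\xi)=\E_t\Bigl[1_G\frac{\widetilde H_Y(t+i\xi)}{H_Y(t+i\xi)}\,V\Bigr],\qquad V=\frac{H_Y(t+i\xi)}{H_Y(t)} .
\]
Since $\E_0e^{L_Y(z)}=1$, we have $\E_tV=\exp\{iNt\cdot\xi-N|\xi|^2/2\}$. Further,
\[
2\operatorname{Re}[\ell(y_1,t+i\xi)-\ell(y_1,t)]=-\xi^T\nabla^2\ell(y_1,0)\xi+O(\eps|\xi|^2h(y_1)).
\]
Therefore
\[
\E_t|V|^2\le e^{-N|\xi|^2}\bigl(1+(1+C\eps)|\xi|^2\bigr)^n\le1
\]
for large $C_*$. By \eqref{eq:l2} and the Cauchy--Schwarz inequality, \eqref{eq:ft} holds for $\Pi_t$ and $\cN(Nt,N)$. Lemma \ref{lem:smooth} completes the proof.
\end{proof}

\subsection{Completion of the proof}

In the last two lemmas the factor $\cG_s^\mu$ improves the accuracy without being consumed. This is the source of the logarithm in \eqref{eq:up}.

\begin{lemma}\label{lem:loc}
For $\cE,\cF\in\mathfrak A(A)$ we have $\delta_\eps(\cE^{n+Cm},\cF^n)\le\eps^{cn\eps^3}$.
\end{lemma}

\begin{proof}
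First let $s$ be a large constant multiple of $m$. Apply the first assertion of Lemma \ref{lem:for} with $n$ increased by $Cm$, then Lemma \ref{lem:rev}, and discard the Gaussian factor. We obtain
\begin{equation}\label{eq:crude}
\delta_\eps(\cE^{n+Cm},\cF^n)\le n^Ce^{-cn\eps^3}.
\end{equation}

Now let $s=\lceil n\eps^{1/2}\rceil$, and let $\mu$ be the map given by Lemma \ref{lem:for} for $\cE$ and $\eps$. Apply \eqref{eq:crude}, with $(s,\eps^{1/2})$ in place of $(n,\eps)$, to the pairs $(\cE,\cG_1^\mu)$ and $(\cG_1^\mu,\cF)$. Each of these transformations loses at most $Cm$ observations and has error at most $n^Ce^{-cn\eps^2}$. Use them as the first and last steps of the chain
\[
\cE^{n+C_1m}\to\cE^{n-s+C_2m}\otimes\cG^\mu_s\to\cG^\mu_{n+C_3m}\to\cF^{n-s}\otimes\cG^\mu_{s+C_4m}\to\cF^n ,
\]
where the constants are chosen from right to left. The middle steps are the second assertion of Lemma \ref{lem:for} and Lemma \ref{lem:rev}. The total error is at most
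\[
n^C\bigl[(C\eps^{1/2})^{cn\eps^3}+e^{-cn\eps^2}\bigr]\le n^C\eps^{cn\eps^3}.
\]
Finally, $\log n=\log(n\eps^3)+3\log(1/\eps)$ is an arbitrarily small multiple of $n\eps^3\log(1/\eps)$ when $n\eps^3$ is large. So the factor $n^C$ can be dropped after decreasing $c$.
\end{proof}

We return to the experiments of Theorem \ref{th:up}. For $\theta_0\in K$ put $\theta=\theta_0+I_\cE^{-1/2}(\theta_0)t$. Adjoin to $\cF$ an independent Gaussian shift with information $I_\cE(\theta_0)-I_\cF(\theta_0)$; it can be discarded afterwards. By compactness, both local experiments belong to a class $\mathfrak A(A)$ with $A$ independent of $\theta_0$. Thus Lemma \ref{lem:loc} supplies, for each $\theta_0\in K$, a kernel that works on $|\theta-\theta_0|\le c\eps$.

There is a bounded vector function $g$ such that
\[
|\E_\theta g-\E_{\theta'}g|\ge c|\theta-\theta'|,\qquad\theta,\theta'\in K.
\]
Indeed, near a point of the diagonal of $K\times K$ a truncated score has this property. Near any other point an indicator has it, by A0. Combine the functions from a finite cover. Given $j$ observations and $r>0$, choose $\tilde\theta$ in a sufficiently fine finite net of $K$ so that $\E_{\tilde\theta}g$ is closest to the sample mean of $g$. Hoeffding's inequality gives
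\begin{equation}\label{eq:pilot}
\sup_{\theta\in K}P_\theta^j(|\tilde\theta-\theta|>r)\le Ce^{-cjr^2}.
\end{equation}

Let $s=\lceil n\eps^{1/2}\rceil$, and split the observations into blocks of sizes $\lceil m\rceil$, $\lceil s+Cm\rceil$ and $\lceil n-s+Cm\rceil$. By \eqref{eq:pilot}, the first block locates $\theta$ within $c\eps^{1/2}$, except with probability $Ce^{-cn\eps^2}$. Center the kernel of Lemma \ref{lem:loc}, with parameters $(s,\eps^{1/2})$, at this estimate. It transforms the second block into $\cF^s$ with error at most $e^{-cn\eps^2}$.

The original observations of the second block locate $\theta$ within $c\eps$, except with probability $Ce^{-cn\eps^{5/2}}$. Use the kernel centered at this second estimate to transform the third block. Whenever the estimate is accurate, the conditional law of the output, given the first two blocks and the earlier output, is within $\eps^{cn\eps^3}$ of $Q_\theta^{n-s}$. Hence the joint law of the two outputs differs from $Q_\theta^n$ by at most
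\[
Ce^{-cn\eps^{5/2}}+\eps^{cn\eps^3}\le\eps^{c'n\eps^3}.
\]
We have used at most $n+Cm$ observations. Replacing $m$ by $m/C$ gives \eqref{eq:up}. \qed

\section{Proofs of Theorem \ref{th:low} and Corollary \ref{cor}}

We shall use the following form of the two-constants theorem. Let $D$ be holomorphic in the unit disc, with values in a Banach space. If $\|D\|\le b$ in the disc and $\|D\|\le a\le b$ on the real diameter, then
\begin{equation}\label{eq:two}
\|D(\zeta)\|\le a\,(b/a)^{4|\zeta|/3}.
\end{equation}
Indeed, $\log\|D\|$ is subharmonic, and the harmonic measure of the semicircle in a half-disc equals $\frac2\pi\bigl|\arg\frac{1+\zeta}{1-\zeta}\bigr|\le\frac43|\zeta|$.

\subsection{Proof of Theorem \ref{th:low}}

We construct linear functionals that are nonnegative on typical likelihood functions of $\cE^{n+m}$ and negative on those of $\cF^n$.

Restrict both experiments to the line $\theta_0+te$. By \eqref{eq:skew} their common information $I(t)$ is positive at zero. After rescaling, both belong to a class $\mathfrak A(A)$ with $d=1$. Put $\eps=m/n$ and $\lambda=n\eps^3$, so that $\eps$ is small and $\lambda$ is large.

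For either experiment let $\kappa(z)=\E_0\ell(X,z)$. At zero we have
\[
\E_0(\ell'''+3\ell'\ell''+\ell'^3)=0,\qquad I'(0)=\E_0(2\ell'\ell''+\ell'^3).
\]
Thus $\kappa'''(0)=(\E_0\varphi^3-3I'(0))/2$. By \eqref{eq:skew},
\begin{equation}\label{eq:tau}
\kappa_\cE(z)=-z^2/2+O(|z|^3),\qquad\kappa_\cF(z)-\kappa_\cE(z)=\tau z^3+O(|z|^4),\quad\tau\ne0 .
\end{equation}
Write the log-likelihood ratios of the samples $x$ from $\cE^{n+m}$ and $y$ from $\cF^n$ as
\[
L_x(z)=(n+m)\kappa_\cE(z)+zS_x+R_x(z),\qquad L_y(z)=n\kappa_\cF(z)+zS_y+R_y(z),
\]
where $S_x=L_x'(0)$ and $S_y=L_y'(0)$. Put
\[
w(z)=\exp\{-(n+m)\kappa_\cE(z)+mz^2/2\},\qquad b=-2\eps/\tau,\qquad k=\lceil C_*\lambda\rceil,
\]
with a large constant $C_*$. For $F$ holomorphic near zero define
\[
\Phi(F)=\sum_{j=2}^{2k}F^{(j)}(0)\,b^j/j! .
\]
The polynomial $\sum_{j=2}^{2k}x^j/j!$ is nonnegative on $\R$. It vanishes at zero with its derivative, and its second derivative is a Taylor polynomial of $e^x$ of even degree, hence positive. So $\Phi$ is nonnegative on Laplace transforms of compactly supported positive measures.

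\emph{The sample $x$.} Let $G$ be the set on which
\[
|R_x''(0)|\le\eta m,\qquad|R_x'''(0)|\le m,\qquad\sum_i h(x_i)\le Cn.
\]
By \eqref{eq:bern}, $P_0^{n+m}(G^c)\le Ce^{-cn\eps^2}$. On $G$, for $|z|<c\eps^{1/2}$,
\[
|R_x(z)|\le\eta m|z|^2/2+m|z|^3+Cn|z|^4\le\eta m|z|^2 .
\]
By Lemma \ref{lem:mom}, $\exp\{mz^2/2+R_x(z)\}$ agrees with the Laplace transform of a probability measure up to order $cn\eps^2$. This order exceeds $2k$ when $\eps$ is small. Shifting the measure, we obtain
\begin{equation}\label{eq:pos}
\Phi\bigl(w(z)e^{L_x(z)-zS}\bigr)\ge0\qquad\text{for all }x\in G,\ S\in\R .
\end{equation}

\emph{The sample $y$.} Let $G'$ be the set on which $|S_y|$, $|R_y''(0)|$ and $|R_y'''(0)|$ are at most $Cn^{1/2}$, and $\sum_i h(y_i)\le Cn$. For large $C$ we have $Q_0^n(G')\ge1/2$. Put $H_y(z)=w(z)e^{L_y(z)-zS_y}$. By \eqref{eq:tau}, and since $n^{1/2}\eps^2\le\lambda\eps^{1/2}$, we have on $G'$
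\[
H_y(\eps\zeta)=\exp\bigl\{\lambda\bigl(\zeta^2+\tau\zeta^3+O(\eps^{1/2})\bigr)\bigr\},\qquad|\zeta|\le4/|\tau| .
\]
Hence $H_y(b)\le e^{-3\lambda/\tau^2}\le1/4$. By Cauchy's inequalities on $|z|=2|b|$, the terms of order greater than $2k$ in the Taylor series of $H_y(b)$ contribute at most $e^{C\lambda}4^{-k}$. This is at most $1/4$ for large $C_*$. Since $H_y(0)=1$ and $H_y'(0)=0$,
\begin{equation}\label{eq:neg}
\Phi(H_y)\le-1/2,\qquad y\in G' .
\end{equation}

\emph{Comparison.} Let $M$ be a kernel with error at most $\delta\le2$ on $K$. Define complex measures $D(z)$ and a scalar function $F$ by
\[
D(z)=M\bigl(1_Ge^{L_x(z)}P_0^{n+m}\bigr)-e^{L_y(z)}Q_0^n,\qquad F(z)=w(z)\int_{G'}e^{-zS_y}D(z)(dy).
\]
The functional $\Phi$ is given by a contour integral, so it commutes with integration over $x$ and $y$. By \eqref{eq:pos} and \eqref{eq:neg}, $\Phi(F)\ge1/4$.

Put $r=\eps^{3/2}$, so that $nr^2=\lambda$. For both experiments $\E_0|e^{\ell(X,z)}|^2\le1+C|z|^2$. Hence $\|D(z)\|\le e^{C\lambda}$ for $|z|\le2r$. For real $|t|\le2r$, the Cauchy--Schwarz inequality gives
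\[
\|D(t)\|\le\delta+P_t^{n+m}(G^c)\le\delta+e^{C\lambda}P_0^{n+m}(G^c)^{1/2}\le\delta+e^{-cn\eps^2}.
\]
On the circle $|z|=r$ we have $|w(z)e^{-zS_y}|\le e^{C\lambda}$ for $y\in G'$. So \eqref{eq:two} gives $|F(z)|\le e^{C\lambda}(\delta+e^{-cn\eps^2})^{1/3}$ there. By Cauchy's inequalities,
\[
\tfrac14\le\Phi(F)\le2k(|b|/r)^{2k}\max_{|z|=r}|F(z)|\le\eps^{-C\lambda}\bigl(\delta+e^{-cn\eps^2}\bigr)^{1/3}.
\]
For small $\eps$, the quantity $n\eps^2=\lambda/\eps$ exceeds any fixed multiple of $\lambda\log(1/\eps)$. Therefore $\delta\ge\eps^{C\lambda}$, which is \eqref{eq:low}. \qed

\subsection{Proof of Corollary \ref{cor}}

We first check A for $\cW$. By A for $\cE$, there is an expansion in $L_2$
\[
2f^{1/2}_{\theta_0+t}-2f^{1/2}_{\theta_0}=\sum_{\alpha\ne0}g_\alpha t^\alpha,\qquad\|g_\alpha\|_2\le Cr^{-|\alpha|}.
\]
The log-likelihood ratio of $\cW$ is
\[
\sum_\alpha z^\alpha Z_\alpha-\tfrac12\sum_{\alpha,\alpha'}z^{\alpha+\alpha'}\langle g_\alpha,g_{\alpha'}\rangle,
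\]
where the $Z_\alpha$ are centered normal variables with variances $\|g_\alpha\|_2^2$. Its supremum over $|z|<r/2$ is at most $C+\sum(r/2)^{|\alpha|}|Z_\alpha|$. This has exponential moments by Jensen's inequality. The experiment $\cW$ also satisfies A0, and its score is normal, so its third moments vanish.

Theorem \ref{th:up} now applies in both directions. It gives
\[
\delta(n,m_n)\le\exp\{-cnu_n^2\log(1/u_n)\},
\]
which proves \eqref{eq:cor}.

For the second assertion take $m=\lceil an(u_n^2/\log(1/u_n))^{1/3}\rceil$ with fixed $a>0$. Then $m=o(n)$ and $m/n^{2/3}\to\infty$, and
\[
m^3n^{-2}\log(n/m)=\bigl(\tfrac23a^3+o(1)\bigr)nu_n^2.
\]
Apply Theorem \ref{th:up} for large $a$ and Theorem \ref{th:low} for small $a$, and use monotonicity in $m$. \qed

\section{Proofs of Theorems \ref{th:iff} and \ref{th:est}}

We begin with Theorem \ref{th:est}, which is used in the proof of Theorem \ref{th:iff}.

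\subsection{Proof of Theorem \ref{th:est}}

Let $\mathcal P$ be a finite partition of the sample space into sets of positive probability. By C, the experiment that records only the cell satisfies A. Its score is $\E_\theta(\varphi_\theta\mid\mathcal P)$. So its information is continuous in $\theta$, increases under refinement, and at any given point can be made arbitrarily close to $I_\cE$. By compactness, one partition has information greater than $I_\cF$ on all of $K$.

The vector of cell probabilities is then locally injective in $\theta$. The pairs in $K\times K$ outside a neighborhood of the diagonal form a compact set, and finitely many further refinements separate all of them. Thus we may assume that $\cE$ satisfies A as well as A0.

Choose an integer $b$ with $bI_\cE\ge(b+1)I_\cF$ on $K$. Apply Theorem \ref{th:up} to $\cE^b$ and $\cF^{b+1}$, with sample size $j=\lceil n/(b+1)\rceil$ and $m=\lfloor cj\rfloor$, where $c<\min(c_0,1/b)$. For large $n$ this uses $b(j+m)\le n$ observations, which proves (a).

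For (b), make the same reduction with $\Sigma^{-1}$ in place of $I_\cF$. The experiment $\{\cN(\theta,\Sigma(\theta)/b)\}$ satisfies A. Its information is $b\Sigma^{-1}+O(1)$, which is less than $(b-1)I_\cE$ on $K$ for a large fixed integer $b$. Apply (a) to $\cE^{b-1}$. For large $n$ we obtain $j=\lceil n/b\rceil$ independent observations $Y_1,\dots,Y_j$ of this normal law, with exponentially small error. Their mean $\overline Y$ is independent of $Y_1-Y_2$. Put
\[
\hat\theta_n=\overline Y+a(Y_1-Y_2),\qquad\text{where}\quad\frac1{bj}+\frac{2a^2}b=\frac1n .
\]
This estimator has the required law. \qed

\subsection{Proof of Theorem \ref{th:iff}}

We may assume $\theta_0=0$ and $I_\cE(0)=\Id$.

\medskip
\emph{(iii) implies (i).} Let $\omega$ be the observation of $\{P_t^*\}$ and $x$ the output of $M$. The pair $(\omega,x)$ has likelihood ratio $e^{\ell^*(\omega,z)}=\sum e_\alpha(\omega)z^\alpha$ and score $\varphi^*$ at zero. For small $r$, Cauchy's inequalities give $|e_\alpha|\le r^{-|\alpha|}V(\omega)$ with integrable $V$. The likelihood ratio of $\cE$ is therefore
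\[
g(x,z)=\sum_\alpha z^\alpha\,\E_0(e_\alpha\mid x),
\]
and $|g(x,z)-1|\le C|z|\,\E_0(V\mid x)$ for $|z|\le r/2$.

Let $S_b=\{x:\E_0(V\mid x)\le b\}$. Let $\cE_b$ be the experiment that reports $x$ if $x\in S_b$, and $(\omega,x)$ otherwise. It is at least as informative as $\cE$. It satisfies A, because $\log g$ is holomorphic and bounded for $x\in S_b$ and $|z|<c/b$. Its score at zero is $\varphi1_{S_b}+\varphi^*1_{S_b^c}$, so its information at zero tends to $\Id$ as $b\to\infty$.

Fix $j\ge2$. Take $b$ so that this information is less than $(1+1/j)\Id$. Since C holds near zero, there is also a finite partition whose experiment satisfies A and has information greater than $(1-1/j)\Id$ at zero. Both inequalities persist on a small closed ball $K_j$, on which the partition experiment also satisfies A0. Two applications of Theorem \ref{th:est}(a) give
\[
\delta_{K_j}(\cE^n,\cG_{n-n/j})+\delta_{K_j}(\cG_{n+n/j},\cE^n)\le e^{-c_jn},\qquad n\ge n_j .
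\]
Given $u_n$, let $j=j(n)\to\infty$ so slowly that $n\ge n_j$, $U(u_n)\subset K_j$ and $c_j/u_n^2\to\infty$. Then (i) holds with $m_n=n/j(n)$.

\medskip
\emph{(i) implies (ii).} Suppose that (ii) fails. Then for every large $j$ there are infinitely many $n$ with
\[
\delta_{U(1/j)}(\cG_{2n},\cE)>e^{-n/j^2}.
\]
Choose an increasing sequence of such integers $n_j\ge j^3$, and put $u_n=1/j$ for $n_j\le n<n_{j+1}$. Then $u_n\to0$ and $nu_n^2\to\infty$, and (i) fails along $n_j$.

\medskip
\emph{(ii) implies (iii).} We may assume $u\le1/2$. The likelihood ratio of $\cG_n$ is $g_n(y,z)=\exp\{ny\cdot z-nz^2/2\}$, and
\begin{equation}\label{eq:gn}
|\log g_n(y,z)|\le2n|z|,\qquad|y|\le1,\ |z|\le1 .
\end{equation}
Let $M_n$ be kernels with errors at most $Ce^{-cn}$ on $U(u)$. Consider the measure
\[
1_{\{|y|\le1\}}\,\cN(0,1/n)(dy)\,M_n(y,dx).
\]
Delete a $P_0$-null set of values of $x$ that carries the singular part of its $x$-marginal. What remains can be written as $P_0(dx)\kappa_n(x,dy)$, where $\kappa_n(x,\cdot)$ is a finite measure on the unit ball. Put
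\[
F_n(x,z)=\int g_n(y,z)\,\kappa_n(x,dy).
\]
The deleted set is $P_t$-null, and $|y|>1$ has exponentially small probability. Together with \eqref{eq:gn}, this gives
\[
\E_0|F_n(X,t)-dP_t/dP_0|\le Ce^{-cn}\quad(t\in U(u)),\qquad\E_0|F_n(X,z)|\le e^{2n}\quad(|z|\le1).
\]

For $z=t+i\xi$ with $|t|\le u/2$ and $\xi\neq0$, apply \eqref{eq:two} to the $L_1(P_0)$-valued function $F_{n+1}-F_n$ on the disc $\zeta\mapsto t+\zeta u\xi/(2|\xi|)$. It follows that, for some $r>0$,
\[
\E_0|F_{n+1}(X,z)-F_n(X,z)|\le Ce^{-cn},\qquad|z|\le2r.
\]
By the mean value inequality, the same bound holds with $\sup_{|z|\le r}$ inside the expectation. So for almost all $x$ the functions $F_n(x,\cdot)$ converge uniformly in $|z|\le r$ to a holomorphic function $g(x,\cdot)$. For real $t$ the function $g(\cdot,t)$ is a version of $dP_t/dP_0$. For some $\gamma>0$, the remainders $R_n=g-F_n$ satisfy
\[
\E_0\sup_{|z|\le r}|R_n(X,z)|\le Ce^{-2\gamma n}.
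\]
Let $J=J(x)$ be the least $n$ for which $\sup_{|z|\le r}|R_n(x,z)|\le e^{-\gamma n}/4$. By Markov's inequality, $P_0(J>n)\le Ce^{-\gamma n}$.

The total mass of $\kappa_J(x,\cdot)$ is $b(x)=1-R_J(x,0)$, which lies in $[3/4,5/4]$. Define
\[
P_0^*(dx,dy)=P_0(dx)\frac{\kappa_J(x,dy)}{b(x)},\qquad g^*(x,y,z)=b(x)g_J(y,z)+R_J(x,z).
\]
Then $g^*(x,y,0)=1$, and the conditional expectation of $g^*$ given $x$ is $F_J+R_J=g$.

Let $|z|<\min(r,\gamma/2)$. By \eqref{eq:gn} and the definition of $J$, we have $|R_J|\le|b\,g_J|/3$. So $g^*$ has a holomorphic logarithm that is real for real $z$, vanishes at zero, and is bounded by $C(1+J)$. This bound has an exponential moment. Consequently the measures $P_t^*=g^*(x,y,t)P_0^*$ form an experiment satisfying A, and $P_t$ is the $x$-marginal of $P_t^*$. This is condition B. \qed

\end{document}
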